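\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition*}{Definition}

\begin{document}
\title{Classifying Static Link Copulas by the Memory They Can Create in Copula-linked Univariate D-vines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CuDvine model of Zhao, Shi and Zhang joins univariate Markov chains through a copula that acts only on their simultaneous innovations. This paper asks how much memory such a link can create, and gives the answer for every static copula in every dimension. The components range over all ergodic finite-order Markov chains with a transition density. Two features of the link decide the matter. A \emph{thin margin} is a margin carried by a set that meets each axis-parallel line in length zero. A \emph{checksum} is a nontrivial almost sure identity $\sum_i f_i(V_i)=0$ modulo a prime among the innovations. If the link has neither, the joint process is always ergodic, and it is geometrically ergodic when the components are. If the link has a checksum but no thin margin, the process always settles into one of finitely many regimes, and suitable components give several stationary laws. If the link has a thin margin, suitable components, each arbitrarily close to i.i.d., make the current values of the series in that margin determine their entire past. No density or smoothness is assumed for the link. The classification is worked out for bivariate, Gaussian, $t$, max-linear and checkerboard copulas.
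\end{abstract}

\noindent\textit{Keywords}: multivariate time series, D-vine, Harris recurrence, singular copula, Abelian embedding, mixing

\section{Introduction}
A common way to model a multivariate time series is to give each coordinate its own dynamics and to join the innovations by a copula, as in \cite{CFa}. The Copula-linked univariate D-vines (CuDvine) of \cite{ZSZ} carry this idea furthest. Each coordinate is a copula-based Markov chain, called a uDvine, and the cross-sectional copula, which we call the \emph{link}, may be any copula at all. The appeal of the model is its division of labor: the uDvines govern dependence over time and the link governs dependence across series. This raises a basic question. Can a link, which only ties together innovations of the same date, create a memory that none of the components has?

For a single copula-based Markov chain, loss of memory is well understood. \cite{CFb}, \cite{CWY}, \cite{Beare} and \cite{LP} give conditions for ergodicity and mixing of first-order chains. Theorem 1 of \cite{ZSZ} gives conditions for geometric ergodicity of a uDvine of any order, and \cite{PJ} study non-Markovian extensions. These results describe the components and do not address their joint evolution.

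In the multivariate setting, \cite{NKM} find all vine structures that give a stationary process for every translation invariant choice of pair copulas. A CuDvine is specified through its transitions, so that result does not apply to it. \cite{DT} obtain stationary solutions for models with copula-linked innovations under contraction conditions on the dynamics. In the other direction, a Markovian coupling of two ergodic finite chains can be reducible, see for example \cite{OMN}. When the link has a positive density, the joint transition law has the same null sets as under independence and familiar Markov chain arguments apply; we claim no novelty for that case. We know of no necessary and sufficient condition on the link, even for two series.

In this paper, we classify all static links. The components are arbitrary ergodic Markov chains of finite order with a transition density. We identify two mechanisms by which a link can store information, a \emph{thin margin} and a \emph{checksum}, and we prove that there is no third one. Every copula thus falls into one of three types.
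\begin{center}
\begin{tabular}{cll}\hline\hline
Type & Property of the link & Worst case over the components\\\hline
I & no thin margin, no checksum & the initial state is forgotten\\
II & no thin margin, a checksum & one of finitely many labels is remembered\\
III & a thin margin & the series in that margin remember their whole past\\\hline\hline
\end{tabular}
\end{center}

The paper contributes to both theory and modeling. On the theoretical side, the main step is to show that, without a thin margin, every failure of ergodicity comes from a congruence modulo a prime among the innovations of a single date. This holds although the state space is a continuum and the dynamics are merely measurable. On the modeling side, the criterion involves the link alone, and it separates links that look alike. A max-linear link with two factors and pairwise non-proportional loadings is of type I in any dimension, although it lives on a two-dimensional set. A Gaussian link of dimension at least three with two factors and no idiosyncratic noise is of type III. A link with a bounded density can be of type II even when all of its proper margins are independence copulas.

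Section 2 sets up the model and defines the two mechanisms. Section 3 states the classification and relates it to earlier ideas. Section 4 applies it to several copula families, and Section 5 concludes. All proofs are in the supplementary material that follows the main text.

\section{The CuDvine and Its Link}
\subsection{Background}
We work on the uniform scale and write $\lambda$ for Lebesgue measure in any dimension. A \emph{component} is a homogeneous Markov chain $\{U_{ti}\}$ on $(0,1)$ of finite order $p_i$ with a Borel transition density. Its state is $X_{ti}=(U_{ti},\ldots,U_{t-p_i+1,i})\in S_i=(0,1)^{p_i}$, the kernel of the state is $P_i$, and the conditional cdf of the next observation is $g_i(\cdot\,|\,x)$. Every uDvine($p_i$) is a component. In particular, a uDvine(1) is a first-order chain whose transition density is a bivariate copula density, called its pair copula density.

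Let $d\ge2$ and let $C$ be a $d$-dimensional copula, which we identify with its probability measure on $(0,1)^d$. The CuDvine with static link $C$ is the process
\begin{equation}\label{model}
U_{ti}=g_i^{-1}(V_{ti}\,|\,X_{t-1,i}),\quad i=1,\ldots,d,\qquad V_t=(V_{t1},\ldots,V_{td})\overset{i.i.d.}{\sim}C,
\end{equation}
where $g_i^{-1}$ is the conditional quantile function and the $V_t$ are independent of the initial state. The conditional cdf of $U_t$ given the past is then $C(g_1(u_1|X_{t-1,1}),\ldots,g_d(u_d|X_{t-1,d}))$, which is the definition in \cite{ZSZ}. The joint state $X_t=(X_{t1},\ldots,X_{td})$ is a Markov chain on $S=S_1\times\cdots\times S_d$, and we denote its kernel by $K$.

Let $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. A kernel $P$ is \emph{ergodic} if it has a stationary law $\pi$ with $\|P^n(x,\cdot)-\pi\|\to0$ for every $x$. It is \emph{geometrically ergodic} if there are a finite $\pi$-integrable function $W\ge1$ and constants $R<\infty$, $\kappa<1$ such that
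$$\sup_{|f|\le W}|P^nf(x)-\pi f|\le R\,W(x)\kappa^n\quad\text{for all }x\text{ and }n.$$
This is the form used in Chapter 16 of \cite{MT}. The kernel is \emph{uniformly ergodic} if one can take $W\equiv1$.

\subsection{Thin margins and checksums}
Let $V=(V_1,\ldots,V_d)$ have law $C$. For a nonempty $I\subset\{1,\ldots,d\}$, let $C_I$ be the law of $V_I=(V_i)_{i\in I}$. We count $C$ itself among these margins.

\begin{definition*}
A Borel subset of $\mathbb R^I$ is \emph{thin} if every line parallel to a coordinate axis meets it in a set of length zero. The margin $C_I$ is thin if it is carried by a thin set.

A \emph{checksum} of $C$ consists of a prime $q$ and Borel functions $f_1,\ldots,f_d:(0,1)\to\mathbb Z_q$, not all of them a.e.\ constant, such that $f_1(V_1)+\cdots+f_d(V_d)=0$ in $\mathbb Z_q$ almost surely.

The copula $C$ is of \emph{type I} if it has neither a thin margin nor a checksum, of \emph{type II} if it has a checksum but no thin margin, and of \emph{type III} if it has a thin margin.
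\end{definition*}

In a thin margin, each innovation has a singular conditional law given the other innovations of that margin. Thin sets are Lebesgue null, so a copula of type III is singular. The converse holds for $d=2$ and fails for every $d\ge3$, as Section 4 shows.

\medskip\noindent\textbf{Example 1}: Let $\xi_1,\ldots,\xi_d$ be independent standard logistic variables, conditioned on $\sum_i\lfloor\xi_i\rfloor$ being even, and let $C$ be their copula. By symmetry, the integer part of a standard logistic variable is even with probability $1/2$. Hence any $d-1$ of the $\xi_i$ remain independent and logistic, and $C$ has a density with values $0$ and $2$. It is of type II. With i.i.d.\ copies $\xi_t$ of this vector, set
$$Y_{ti}=(\lfloor Y_{t-1,i}\rfloor \bmod 2)+\xi_{ti}.$$
The logistic log-density is $1$-Lipschitz. So, on the uniform scale, each series is a uniformly ergodic uDvine(1) with pair copula density between $e^{-1}$ and $e$. From a fixed initial state, any $d-1$ of the series are independent. Yet the parity of $\sum_i\lfloor Y_{ti}\rfloor$ never changes.

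\section{Stationarity and Ergodicity of CuDvine}
With ergodic components, a CuDvine has at least one stationary law whatever the link (Lemma \ref{exist}). What depends on the link is whether this law is unique and whether the process approaches it.

\subsection{Links without a thin margin}
Our first result says that such a link can retain only a finite amount of information.

\begin{theorem}\label{finite}
Suppose that $C$ has no thin margin and that the components are ergodic. Then there are integers $r,N\ge1$, mutually singular laws $\Pi_1,\ldots,\Pi_N$ on $S$, and Borel functions $h_1,\ldots,h_N\ge0$ with sum one, such that
$$\Big\|K^{rn}(x,\cdot)-\sum_{a=1}^Nh_a(x)\Pi_a\Big\|\to0\quad\text{as }n\to\infty,\text{ for every }x\in S.$$
\end{theorem}

In particular, every stationary law is a mixture of the regimes $\Pi_1,\ldots,\Pi_N$. The integer $r$ allows for regimes that are visited in a cycle. The next theorem is the main result of the paper: two or more regimes can occur only if the link has a checksum.

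\begin{theorem}\label{main}
Suppose that $C$ is of type I. If the components are ergodic, then $K$ is ergodic. If the components are geometrically ergodic, then $K$ is geometrically ergodic.
\end{theorem}

The $\beta$-mixing coefficient of a Markov chain with stationary law $\Pi$ is $\int\|K^n(x,\cdot)-\Pi\|\,\Pi(dx)$. Thus the stationary CuDvine is $\beta$-mixing in the first case of Theorem \ref{main}, and it is so at an exponential rate in the second.

\subsection{Links that create memory}
Every checksum and every thin margin can be exploited, and first-order components suffice.

\begin{theorem}\label{check}
Suppose that $C$ has a checksum modulo $q$. Then there are uniformly ergodic uDvine(1) components for which the CuDvine has $q$ mutually singular stationary laws.
\end{theorem}

For these components, the uDvines and the link together do not determine the joint distribution of the observations at a single date.

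\begin{theorem}\label{thin}
Suppose that $C_I$ is thin, and let $\epsilon>0$. Then there are uDvine(1) components with pair copula densities between $e^{-\epsilon}$ and $e^{\epsilon}$, and a Borel map $\psi$, such that under every initial law
$$U_{t-1,I}=\psi(U_{t,I})\quad\text{almost surely, for all }t\ge1.$$
\end{theorem}

Each of these components is uniformly ergodic and nearly i.i.d. Nevertheless, $K^n(x,\cdot)$ and $K^n(x',\cdot)$ are mutually singular for all $n$ whenever $x_I\ne x'_I$. No stationary version is strongly mixing, because $U_{0,I}$ is a function of $U_{n,I}$ for every $n$. Combining the theorems gives the following characterization.

\begin{corollary}\label{equiv}
For a static link $C$, the following are equivalent.
\begin{enumerate}
\item[(a)] $C$ has no thin margin and no checksum.
\item[(b)] The CuDvine is ergodic for all ergodic components.
\item[(c)] The CuDvine is geometrically ergodic for all geometrically ergodic components.
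\item[(d)] For all uniformly ergodic uDvine(1) components, every stationary version of the CuDvine is strongly mixing.
\end{enumerate}
\end{corollary}

\noindent\textbf{Remark 1}: The pair copula densities that we construct for Theorem \ref{check} vanish on part of the unit square, and those for Theorem \ref{thin} are discontinuous in the lagged value. If the components are confined to a smaller class, such as smooth positive densities, Theorems \ref{finite} and \ref{main} still apply, but we do not claim that (a) remains necessary. Example 1 and Theorem \ref{thin} show that both mechanisms can operate with densities bounded away from zero and infinity.

\subsection{Relationship with existing approaches}
For $d=2$, a checksum amounts to a nontrivial common part in the sense of \cite{GK} and \cite{Wit}. On finite alphabets, a checksum exists exactly when there is an Abelian embedding, a notion introduced by \cite{BKM} for constraint satisfaction problems. \cite{BKLM} prove that, in the absence of such an embedding, bounded high-degree functions of many independent copies have small joint correlation. Their bounds depend on the smallest atom of the distribution, and we do not use them. Thin margins have no counterpart on a finite alphabet.

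Theorem \ref{finite} is a Doeblin-type decomposition. Since the link may be singular, we couple two copies of the process one coordinate at a time. The order of the coordinates is found by peeling, much as in erasure decoding without stopping sets \citep{Di}.

For Theorem \ref{main}, we run finitely many starting values of each component under the same innovations, and take a largest configuration whose points are all distinguished by the regimes. This device is related to the F-cliques of the road coloring problem \citep{Tra} and to cores of graphs \citep{HN}. We show that the innovations act on this configuration through a finite group, with each series acting on its own coordinate. The classical arguments behind the lemmas of Goursat and \cite{Rib} then produce a checksum. Finally, the proof of Theorem \ref{thin} builds an orthogonal kernel, in the sense of \cite{MPW}, out of translates of the link.

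\section{Applications to Copula Families}
The type of a link depends only on its null sets, which makes it easy to find for many families.

\begin{proposition}\label{families}
\begin{enumerate}
\item[(a)] If $C$ is of type I and $C\ll C'$, then $C'$ is of type I. In particular, a copula whose absolutely continuous part has an a.e.\ positive density is of type I.
\item[(b)] A bivariate copula is of type III if and only if it is singular. Otherwise, it is of type II if and only if $\{V_1\in A\}=\{V_2\in B\}$ almost surely for some Borel sets with $0<\lambda(A)<1$.
\item[(c)] A Gaussian or $t$-copula is of type I if its correlation matrix is invertible, and of type III otherwise.
\item[(d)] Let $C$ be a checkerboard copula with $m$ intervals on each axis. Form the $0$--$1$ matrix with one row for each cube of positive mass and one column for each of the $dm$ intervals, in which a row marks the $d$ sides of its cube. Then $C$ is of type I if this matrix has rank $dm-d+1$ modulo every prime, and of type II otherwise.
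\end{enumerate}
\end{proposition}

\cite{ZSZ} recommend factor links for high-dimensional data. By part (c), their block factor links are of type I, while a linear Gaussian factor link with fewer factors than series and no idiosyncratic noise is of type III. Replacing sums by maxima changes the answer.

\begin{proposition}\label{maxlin}
Let $Z_1,\ldots,Z_m$ be independent unit Fr\'echet variables, let $(a_{ik})$ be a nonnegative $d\times m$ matrix without a zero row, and let $C$ be the copula of $(\max_ka_{ik}Z_k)_{i=1}^d$. Then $C$ is of type I if no two rows are proportional, and of type III otherwise.
\end{proposition}

Thus two random numbers per date can drive any number of geometrically ergodic components, and the joint process is still geometrically ergodic. The reason is that, within any group of series, there is a positive probability that one series has a factor to itself.

\section{Conclusion}
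In this paper, we determined how much memory a static link can add to ergodic components with transition densities. It adds none if it has no thin margin and no checksum. Without a thin margin it adds at most a finite label, and with one it can preserve the entire past of the series involved. Two questions remain open. One is the corresponding classification of time-varying links, such as the DCC links of \cite{ZSZ}. The other is which links of type III still guarantee a unique stationary law, although they do not guarantee mixing.

\clearpage
\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Notation and Preliminaries}
A \emph{block} of length $n$ is a $d\times n$ array $w$ of innovations. A random block has law $C^{\otimes n}$, so its $i$th row $w_i$ is uniform on $(0,1)^n$. We write $y\cdot w_i$ for the state of component $i$ after $n$ steps of \eqref{model} from $y\in S_i$, and $x\cdot w=(x_1\cdot w_1,\ldots,x_d\cdot w_d)$. The $i$th margin of $K^n(x,\cdot)$ is $P_i^n(x_i,\cdot)$. With $p=\max_ip_i$, we have $P_i^p(y,\cdot)\ll\lambda$ for every $y$. In Sections S1--S3 the components are ergodic, with stationary laws $\pi_i$.

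We use three facts from \cite{MT}.
\begin{enumerate}
\item[(M1)] An aperiodic Harris recurrent chain with a stationary law is ergodic (Theorem 13.3.3).
\item[(M2)] An irreducible aperiodic kernel $P$ is geometrically ergodic with the function $W$ if and only if $PW_0\le\kappa W_0+b1_F$ for some $\kappa<1$, some $b<\infty$, a petite set $F$, and a function $W_0\ge1$ lying between two positive multiples of $W$ (Theorem 16.0.1).
\item[(M3)] The state space of an irreducible chain is an increasing union of petite sets. If $B$ is petite and $\inf_{x\in F}P^n(x,B)>0$ for some $n$, then $F$ is petite (Propositions 5.5.5 and 5.5.4).
\end{enumerate}

\begin{lemma}\label{exist}
For any link, any $x\in S$ and any $r\ge1$, there is a $K^r$-stationary law $\Pi$ with margins $\pi_i$ such that, along a subsequence, $\mu_n=n^{-1}\sum_{t=1}^nK^{rt}(x,\cdot)$ converges to $\Pi$ on every Borel rectangle $B_1\times\cdots\times B_d$.
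\end{lemma}
\begin{proof}
The margins of $\mu_n$ converge to the $\pi_i$ in total variation. So $\{\mu_n\}$ is tight, and a subsequence converges weakly to a law $\Pi$ with margins $\pi_i$. Let $f(y)=\prod_if_i(y_i)$ with bounded Borel $f_i$. Approximating each $f_i$ in $L^1(\pi_i)$ by continuous functions with the same bound, and using the convergence of the margins, we get $\mu_nf\to\Pi f$ along the subsequence. For a fixed block $w$ of length $r$, the function $y\mapsto f(y\cdot w)$ is again such a product. Integrating over $w$ gives $\mu_nK^rf\to\Pi K^rf$. Since $\|\mu_nK^r-\mu_n\|\le1/n$, it follows that $\Pi K^r=\Pi$.
\end{proof}

\section{Proof of Theorem \ref{finite}}
In this section and the next, $C$ has no thin margin.

\subsection{Coupling one coordinate at a time}
\begin{lemma}\label{order}
The coordinates can be numbered so that, for each $i$, there is a Borel set $A_i\subset(0,1)^i$ with $C_{\{1,\ldots,i\}}(A_i)>0$ on which $C_{\{1,\ldots,i\}}\ll C_{\{1,\ldots,i-1\}}\otimes\lambda$.
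\end{lemma}
\begin{proof}
Let $I$ be nonempty, and suppose that $C_I\perp C_{I\setminus\{i\}}\otimes\lambda$ for every $i\in I$. Choose a Borel set $\mathcal N_i$ that carries the first measure and is null for the second. The lines in direction $i$ that meet $\mathcal N_i$ in positive length are indexed by a $C_{I\setminus\{i\}}$-null Borel set, so we may remove them from $\mathcal N_i$. Then $\bigcap_{i\in I}\mathcal N_i$ is thin and carries $C_I$, a contradiction.

Hence every nonempty $I$ contains an index $i$ for which $C_I$ has a nonzero absolutely continuous part with respect to $C_{I\setminus\{i\}}\otimes\lambda$. Give the number $d$ to such an index of the full set, delete it, and repeat.
\end{proof}

We keep this numbering. An \emph{$\epsilon$-grid} on $S_k$ is a finite family of disjoint nonempty Borel sets, called \emph{cells}, whose union has $\pi_k$-measure greater than $1-\epsilon$.

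\begin{lemma}\label{overlap}
For each $i\in\{1,\ldots,d\}$ and $\epsilon>0$, there are $\eta>0$ and $\epsilon$-grids on $S_i,\ldots,S_d$ with the following property. If $x_k=x_k'$ for all $k<i$, and $x_k,x_k'$ lie in a common cell for each $k\ge i$, then
$$\|K^n(x,\cdot)-K^n(x',\cdot)\|\le1-\eta\quad\text{for all }n\ge(d-i+1)p.$$
\end{lemma}
\begin{proof}
The distance is nonincreasing in $n$, so it suffices to treat $n=(d-i+1)p$. We use downward induction, starting from the trivial case $i=d+1$, in which $x=x'$.

Let $\mu=C^{\otimes p}$. Let $\mu_0$ be its restriction to the blocks in which the first $i$ entries of every column form a point of $A_i$, and let $\theta>0$ be the mass of $\mu_0$. Write $w_{<i}$ for the first $i-1$ rows and $\mu_{<i}$ for their law under $\mu$. By Lemma \ref{order}, the image of $\mu_0$ under $w\mapsto(w_{<i},w_i)$ is absolutely continuous with respect to $\mu_{<i}\otimes\lambda$.

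Put $\delta=\theta/(8d)$. The induction hypothesis for $i+1$ and $\epsilon\delta/2$ gives $\eta'>0$ and grids on $S_k$ for $k>i$, which we call the old grids. Number their cells from $1$. Let $\gamma_k(y)$ be the number of the old cell containing $y\in S_k$, and let it be $0$ if there is none. Define
$$\Gamma_x(w)=\big(w_{<i},\ x_i\cdot w_i,\ (\gamma_k(x_k\cdot w_k))_{k>i}\big),$$
and let $R_x$ be the image of $\mu_0$ under $\Gamma_x$. This measure has mass $\theta$ and depends only on $(x_i,\ldots,x_d)$. Since $P_i^p(x_i,\cdot)\ll\lambda$, it has a density with respect to the fixed finite measure $m=\mu_{<i}\otimes\lambda\otimes(\text{counting measure})$.

We now build the new grids. Let $k>i$. The map sending $y\in S_k$ to the function $w_k\mapsto\gamma_k(y\cdot w_k)$ is Borel into the separable space $L^1(\lambda)$. Hence $S_k$ splits into countably many Borel pieces such that, for $y,y'$ in the same piece,
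\begin{equation}\label{a}
\lambda\{w_k:\gamma_k(y\cdot w_k)\ne\gamma_k(y'\cdot w_k)\}\le\delta.
\end{equation}
By the stationarity of $\pi_k$ and Markov's inequality,
\begin{equation}\label{b}
\lambda\{w_k:\gamma_k(y\cdot w_k)=0\}\le\delta
\end{equation}
for all $y$ outside a set of $\pi_k$-measure at most $\epsilon/2$. Remove this set and keep a sufficiently large finite number of pieces. This gives an $\epsilon$-grid on $S_k$, and we choose a representative in each of its cells.

For each of the finitely many tuples $z=(z_k)_{k>i}$ of representatives, $y\mapsto R_{(y,z)}$ is a Borel map from $S_i$ into the separable space $L^1(m)$. So there is an $\epsilon$-grid on $S_i$ such that $\|R_{(y,z)}-R_{(y',z)}\|\le\delta$ for all such $z$ whenever $y,y'$ share a cell.

Let $x,x'$ be as in the statement. Passing through the representatives and using \eqref{a}, we obtain $\|R_x-R_{x'}\|\le(2(d-i)+1)\delta\le2d\delta$. By \eqref{b}, the measure $R_x\wedge R_{x'}$ therefore gives mass at least $\theta-3d\delta\ge\theta/2$ to the set where no cell number is $0$. The laws of $\Gamma_x$ and $\Gamma_{x'}$ under $\mu$ both dominate this measure. So we can couple $w,w'\sim\mu$ in such a way that, with probability at least $\theta/2$, we have $\Gamma_x(w)=\Gamma_{x'}(w')$ and no cell number is $0$. On this event, $x\cdot w$ and $x'\cdot w'$ agree in coordinates $1,\ldots,i$ and share an old cell in every later coordinate. The induction hypothesis gives the claim with $\eta=\theta\eta'/2$.
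\end{proof}

\subsection{The regimes}
Apply Lemma \ref{overlap} with $i=1$ and $\epsilon=1/(2d)$. Let $D_1,\ldots,D_M$ be the products of cells and let $D$ be their union. By the lemma and the ergodicity of the components,
\begin{align}
&\|K^n(x,\cdot)-K^n(x',\cdot)\|\le1-\eta\quad\text{for }x,x'\in D_j\text{ and }n\ge dp,\label{c}\\
&\liminf_{n\to\infty}K^n(x,D)>1/2\quad\text{for every }x\in S.\label{d}
\end{align}
Call a nonempty Borel set $E$ \emph{$r$-closed} if $K^r(x,E)=1$ for all $x\in E$.

\begin{lemma}\label{max}
Let $E$ be $r$-closed and let $h$ be a bounded Borel function on $E$ with $K^rh=h$. Then $h$ attains its supremum, and its maximizers form an $r$-closed set.
\end{lemma}
\begin{proof}
Let $g=\sup_Eh-h$. For $x\in E$ and large $n$, \eqref{d} gives $g(x)=K^{rn}g(x)\ge\frac12\inf_{D\cap E}g$. Since $\inf_Eg=0$, some $D_j\cap E$ contains a sequence $x^{(k)}$ with $g(x^{(k)})\to0$. Take $n=rdp$. By \eqref{c} and Markov's inequality, for $s>0$,
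$$K^n(x^{(1)},\{g\le s\})\ge K^n(x^{(k)},\{g\le s\})-(1-\eta)\ge\eta-g(x^{(k)})/s.$$
Letting $k\to\infty$ and then $s\downarrow0$ shows that $\{g=0\}$ is nonempty. It is $r$-closed because $g\ge0$ and $K^rg=g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
By \eqref{d}, every $r$-closed set meets $D$. By \eqref{c}, two disjoint $r$-closed sets cannot meet the same $D_j$. So a disjoint family of $r$-closed sets has at most $M$ members, whatever $r$ is. Choose $r$ and disjoint $r$-closed sets $E_1,\ldots,E_N$ with $N$ as large as possible, and put $E=\bigcup_aE_a$.

The function $h(x)=\lim_nK^{rn}(x,S\setminus E)$ satisfies $K^rh=h$ on $S$ and vanishes on $E$. If it were not identically zero, Lemma \ref{max} would give an $r$-closed set disjoint from $E$. Hence, from every initial state, $X_{rn}$ almost surely enters one of the $E_a$ and stays there.

Fix $a$ and $x\in E_a$, and take $\Pi$ from Lemma \ref{exist}. Then $\Pi(E)=1$ by the last paragraph, and $\Pi(D)>1/2$. Each $D_j$ is a rectangle. So if $\Pi(D_j)>0$, then $D_j$ meets $E_a$ and hence meets no other $E_b$. Therefore $\Pi(E_a)>0$, and $\Pi_a=\Pi(\cdot\,|\,E_a)$ is $K^r$-stationary.

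By the maximality of $N$, the set $E_a$ does not contain two disjoint $rs$-closed sets for any $s\ge1$. Applying Lemma \ref{max} to $h$ and $-h$, we see that every bounded solution of $K^rh=h$ on $E_a$ is constant. If $\Pi_a(B)>0$, the probability that $X_{rn}\in B$ infinitely often is such a solution, as a function of the initial state. By Poincar\'e recurrence it equals one at $\Pi_a$-almost every point of $B$, so it equals one on $E_a$. Thus $K^r$ is Harris recurrent on $E_a$. It is aperiodic there, since a cycle of length $s\ge2$ would consist of disjoint $rs$-closed sets. By (M1), $\|K^{rn}(x,\cdot)-\Pi_a\|\to0$ for all $x\in E_a$. The theorem follows with $h_a(x)=\lim_nK^{rn}(x,E_a)$.
\end{proof}

\section{Proof of Theorem \ref{main}}
We keep $r$, $E_1,\ldots,E_N$ and $E$ from the last proof, and define the \emph{label} $\ell(x)=a$ for $x\in E_a$. If $N=1$, that proof applies with $r=1$ and $E_1=S$, and shows that $K$ is ergodic. So the task is to prove that $N=1$ when $C$ has no checksum.

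\subsection{Reduction to a finite configuration}
A \emph{box} is a set $J=J_1\times\cdots\times J_d$ with finite nonempty sides $J_i\subset S_i$. We write $J_{-i}$ for the product of the sides other than $J_i$, and $(y,z)$ for the point with $i$th coordinate $y$ and other coordinates $z$. Given a function $L$ on $J$, two points $y,y'\in J_i$ are \emph{twins} if $L(y,z)=L(y',z)$ for all $z\in J_{-i}$. A \emph{frame} is a box contained in $E$ in which no two distinct points of any side are twins for $\ell$. Any single point of $E$ is a frame.

Let $J$ be a frame and let $w$ be a random block of length $rn$. Almost surely, $x\cdot w\in E$ and $\ell(x\cdot w)=\ell(x)$ for all $x\in J$. On this event each map $y\mapsto y\cdot w_i$ is injective on $J_i$, since two points with the same image would be twins, and $J\cdot w$ is again a frame.

\begin{lemma}\label{bounded}
The sides of all frames have uniformly bounded size.
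\end{lemma}
\begin{proof}
We use downward induction on $i$. Suppose that $|J_k|\le b$ for all frames and all $k>i$, where $b\ge1$. Take the grids of Lemma \ref{overlap} for this $i$ and $\epsilon=1/(2db)$, and let $M_i$ be the number of cells on $S_i$.

Let $J$ be a frame and $w$ a random block of length $rn$. Let $\Omega_n$ be the event that $y\cdot w_k$ lies in some cell for every $k>i$ and every $y\in J_k$. Almost surely on $\Omega_n$, distinct points $y,y'\in J_i$ are not sent to the same cell. Indeed, there is $z\in J_{-i}$ for which $(y,z)\cdot w$ and $(y',z)\cdot w$ lie in different sets $E_a$. The laws of the chain started from these two states are mutually singular at all multiples of $r$, so the two states cannot satisfy the hypothesis of Lemma \ref{overlap}. Consequently,
$$\sum_{y\in J_i}\Pr(\Omega_n\text{ occurs and }y\cdot w_i\text{ lies in a cell})\le M_i.$$
By the ergodicity of the components, each term has lower limit at least $1-db\epsilon=1/2$ as $n\to\infty$. Hence $|J_i|\le2M_i$.
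\end{proof}

Fix a frame $J$ that maximizes $\sum_i|J_i|$. The next lemma maps the state space back to $J$, one coordinate at a time.

\begin{lemma}\label{decode}
Every label $1,\ldots,N$ occurs on $J$. Moreover, there are Borel maps $\phi_i:S_i\to J_i$ such that, for all $j\in J$ and $n\ge1$,
$$\ell(\phi_1(x_1),\ldots,\phi_d(x_d))=\ell(j)\quad\text{for }K^{rn}(j,\cdot)\text{-almost every }x.$$
\end{lemma}
\begin{proof}
Let $\omega\sim C^{\otimes\mathbb N}$, and let $\omega^{(n)}$ consist of its first $rn$ columns. Put $L_\omega(x)=a$ if $x\cdot\omega^{(n)}\in E_a$ for all large $n$, and $L_\omega(x)=0$ if there is no such $a$. For $y\in S_i$, there is at most one $j_i\in J_i$ with
$$L_\omega(y,z)=\ell(j_i,z)\quad\text{for all }z\in J_{-i}.$$
Let $\phi_i^\omega(y)$ be this point if it exists, and a fixed point of $J_i$ otherwise. These maps are jointly Borel in $(\omega,y)$. We claim that, for each fixed $x\in E$,
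\begin{equation}\label{e}
\ell(\phi_1^\omega(x_1),\ldots,\phi_d^\omega(x_d))=\ell(x)\quad\text{for almost every }\omega.
\end{equation}

Let $F$ be the box with sides $F_i=J_i\cup\{x_i\}$. Since $F$ is finite, almost surely $L_\omega=\ell$ on $F\cap E$, and there is an $n$ such that $z\cdot\omega^{(n)}$ lies in $E$ and has label $L_\omega(z)$ for every $z\in F$. Being twins for $L_\omega$ is an equivalence relation on each $F_i$. Changing one coordinate at a time shows that $L_\omega(z)$ depends only on the classes of the coordinates of $z$. The points of $J_i$ lie in distinct classes, so we can choose a set $F_i'$ of class representatives with $J_i\subset F'_i$.

The box $F'=\prod_iF_i'$ has no distinct twins for $L_\omega$. Hence $F'\cdot\omega^{(n)}$ is a frame whose sides have sizes $|F_i'|$. The maximality of $J$ forces $F'=J$. So each $x_i$ has a twin in $J_i$, which must be $\phi_i^\omega(x_i)$, and \eqref{e} follows.

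Taking $x\in E_a$ in \eqref{e} shows that the label $a$ occurs on $J$. By Fubini's theorem, there is a single $\omega$ for which the identity in \eqref{e} holds for almost every $x$ under each of the countably many laws $K^{rn}(j,\cdot)$. Under such a law, $\ell(x)=\ell(j)$ almost surely. Take $\phi_i=\phi_i^\omega$.
\end{proof}

\subsection{From finite groups to checksums}
\begin{lemma}\label{group}
Suppose that $C$ has no checksum. Let $G_1,\ldots,G_d$ be finite groups, and let $G$ be a subgroup of $\prod_iG_i$ in which no element has exactly one nontrivial coordinate. Let $\sigma_i:(0,1)^n\to G_i$ be Borel maps such that $(\sigma_1(w_1),\ldots,\sigma_d(w_d))\in G$ almost surely for $w\sim C^{\otimes n}$. Then each $\sigma_i$ is a.e.\ constant.
\end{lemma}
\begin{proof}
First let $n=1$. After multiplying by a fixed element of $G$, we may assume that $(\sigma_i(V_i))_i$ equals the identity with positive probability. Let $H\subset G$ be the group generated by the values that this vector takes with positive probability. Let $H_I$ be the projection of $H$ onto the coordinates in $I$, and write $H_i=H_{\{i\}}$. Then $H_i$ is generated by the values that $\sigma_i$ takes with positive probability, and the identity $e$ is one of them.

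If $H=\prod_iH_i$, the assumption on $G$ makes every $H_i$ trivial, and we are done. Otherwise, take a minimal set $I$ with $H_I\ne\prod_{i\in I}H_i$. It has at least two elements. We construct a checksum with $f_i=0$ for $i\notin I$.

Suppose that $I=\{i,k\}$. Put $H_i^0=\{g:(g,e)\in H_I\}$ and $H_k^0=\{g:(e,g)\in H_I\}$. For $(g,g')\in H_I$, we have $g\in H_i^0$ if and only if $g'\in H_k^0$. The subgroup $H_i^0$ of $H_i$ is proper, since otherwise $H_I=H_i\times H_k$. So $f_i=1\{\sigma_i\notin H_i^0\}$ is not a.e.\ constant, and together with $f_k=1\{\sigma_k\notin H_k^0\}$ it forms a checksum modulo $2$.

Suppose that $|I|\ge3$. Let $i\in I$ and $g,g'\in H_i$, and choose distinct $k,k'\in I\setminus\{i\}$. By the minimality of $I$, the group $H_I$ has an element with $i$th coordinate $g$ that is trivial outside $\{i,k\}$. It also has an element with $i$th coordinate $g'$ that is trivial outside $\{i,k'\}$. Their commutator equals $[g,g']$ at $i$ and is trivial elsewhere. Thus $H_I$ contains the commutator subgroup of $\prod_{i\in I}H_i$, so it is normal and the quotient is a nontrivial finite Abelian group.

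It follows that, for some prime $q$, there is a nonzero homomorphism $\prod_{i\in I}H_i\to\mathbb Z_q$ that vanishes on $H_I$. It has the form $\sum_i\chi_i(g_i)$ with homomorphisms $\chi_i:H_i\to\mathbb Z_q$. If $\chi_i\ne0$, then $f_i=\chi_i\circ\sigma_i$ takes both zero and a nonzero value with positive probability. So the $f_i$ form a checksum. Both cases contradict the hypothesis.

For general $n$, fix all columns of $w$ except the $t$th. By Fubini's theorem and the case $n=1$, the map $\sigma_i$ is a.e.\ constant in its $t$th argument for almost all values of the others. As this holds for every $t$, $\sigma_i$ is a.e.\ constant.
\end{proof}

\subsection{Completion of the proof}
\begin{proof}[Proof of Theorem \ref{main}]
\emph{Ergodicity.} Let $G$ be the group of tuples $(s_1,\ldots,s_d)$, with $s_i$ a permutation of $J_i$, such that $\ell(s_1j_1,\ldots,s_dj_d)=\ell(j)$ for all $j\in J$. If all coordinates of such a tuple other than $s_i$ are trivial, then $y$ and $s_iy$ are twins for every $y\in J_i$, so $s_i$ is trivial too. Thus $G$ satisfies the assumption of Lemma \ref{group}.

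Fix $n$. For a block $w$ of length $rn$, define the map $\sigma_i(w_i):J_i\to J_i$ by $y\mapsto\phi_i(y\cdot w_i)$. It depends on $w$ only through the $i$th row. By Lemma \ref{decode}, the tuple of these maps almost surely preserves $\ell$ on $J$. Since $J$ has no distinct twins, each map is then injective, and the tuple lies in $G$. On the null set where $\sigma_i(w_i)$ is not a permutation, we replace it by the identity.

By Lemma \ref{group}, $\sigma_i$ is a.e.\ equal to a fixed permutation $s_i$, which may depend on $n$. For distinct $y,y'\in J_i$, the laws $P_i^{rn}(y,\cdot)$ and $P_i^{rn}(y',\cdot)$ are therefore carried by the disjoint sets $\phi_i^{-1}(s_iy)$ and $\phi_i^{-1}(s_iy')$. This holds for every $n$, which contradicts the ergodicity of $P_i$. So every $J_i$ is a single point. Since all labels occur on $J$, we get $N=1$, and $K$ is ergodic.

\emph{Geometric ergodicity.} Being ergodic, $K$ and the $P_i$ are irreducible and aperiodic. By (M2), there are finite functions $W_i\ge1$ and constants $\kappa<1$, $b<\infty$ such that $P_iW_i\le\kappa W_i+b$, and $\|P_i^n(y,\cdot)-\pi_i\|\to0$ uniformly on the sublevel sets of $W_i$. Put $W(x)=\sum_iW_i(x_i)$ and $F=\{W\le2db/(1-\kappa)\}$. Then
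$$KW\le\kappa W+db\le\tfrac{1+\kappa}{2}W+db\,1_F.$$
It remains to show that $F$ is petite. By the uniform convergence of the margins, there is an $n$ with $K^n(x,D)\ge1/2$ for all $x\in F$. Pick $x^{(j)}\in D_j$ for $j\le M$. By (M3), there is a petite set $B$ with $K^{dp}(x^{(j)},B)\ge1-\eta/2$ for all $j$. By \eqref{c}, $K^{dp}(x,B)\ge\eta/2$ on $D$, so $K^{n+dp}(x,B)\ge\eta/4$ on $F$. Thus $F$ is petite by (M3), and (M2) completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{check} and \ref{thin} and Corollary \ref{equiv}}
\begin{proof}[Proof of Theorem \ref{check}]
Let $I$ be the set of indices for which $f_i$ is not a.e.\ constant. After adding a constant to one of these functions, we have $\sum_{i\in I}f_i(V_i)=0$ almost surely. For $i\notin I$, take $U_{ti}=V_{ti}$. For $i\in I$, set $f_i(0)=0$, identify $\mathbb Z_q$ with $\{0,\ldots,q-1\}$, and define
$$z_i(u)=\big(\lfloor qu\rfloor+f_i(qu-\lfloor qu\rfloor)\big)\bmod q,\qquad c_i(u,u')=q\,1\{\lfloor qu'\rfloor=z_i(u)\}.$$
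If $U$ is uniform, the integer and fractional parts of $qU$ are independent, so $z_i(U)$ is uniform on $\mathbb Z_q$. Hence $c_i$ is a copula density. For the corresponding uDvine(1), the recursion \eqref{model} gives
$$U_{ti}=\frac{z_i(U_{t-1,i})+V_{ti}}{q},\qquad z_i(U_{ti})=z_i(U_{t-1,i})+f_i(V_{ti})\quad\text{in }\mathbb Z_q.$$
So $z_i(U_{ti})$ is a random walk on $\mathbb Z_q$ with a nonconstant step. As $q$ is prime, all nontrivial Fourier coefficients of the step law have modulus less than one. The walk thus converges geometrically fast to the uniform law, and $\{U_{ti}\}$ is uniformly ergodic.

Fix $a\in\mathbb Z_q$. Let $(Z_i)_{i\in I}$ be uniform on $\{z\in\mathbb Z_q^I:\sum_iz_i=a\}$, and let $V\sim C$ be independent of it. Put $U_i=(Z_i+V_i)/q$ for $i\in I$ and $U_i=V_i$ otherwise. Then $(z_i(U_i))_{i\in I}=(Z_i+f_i(V_i))_{i\in I}$ is uniform on the same set, so the law of $U$ is stationary. It is carried by $\{u:\sum_{i\in I}z_i(u_i)=a\}$, and these $q$ sets are disjoint.
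\end{proof}

\begin{proof}[Proof of Theorem \ref{thin}]
For $i\notin I$ we take $U_{ti}=V_{ti}$, so we may assume that $I=\{1,\ldots,d\}$. Let $\xi_{ti}=\log\{V_{ti}/(1-V_{ti})\}$. The law $\nu$ of $\xi_t$ has logistic margins and is carried by a thin set $\mathcal N\subset\mathbb R^d$. For $s\in\mathbb R^d$ and a coordinate unit vector $e_i$, Fubini's theorem gives
\begin{equation}\label{f}
\int_{\mathbb R}\nu(\mathcal N+s+\alpha e_i)\,d\alpha=\int\lambda\{\alpha:z-s-\alpha e_i\in\mathcal N\}\,\nu(dz)=0.
\end{equation}

\emph{Step 1: shifts that can be read through the noise.} Let $i(k)\in\{1,\ldots,d\}$ be congruent to $k$ modulo $d$, and let $\rho_0=\epsilon$. For $k=1,2,\ldots$, we choose numbers $\alpha_k,\rho_k\in(0,\rho_{k-1}/2)$ and a compact set $\mathcal N_k\subset\mathcal N$. With $s_k=\alpha_ke_{i(k)}$ and
$$\Delta_k=\Big\{\sum_{l\le k}\tau_ls_l:\ \tau\in\{-1,0,1\}^k,\ \tau\ne0\Big\},$$
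we require that
\begin{enumerate}
\item[(i)] $\nu(\mathcal N+s)=0$ for all $s\in\Delta_k$;
\item[(ii)] $\nu(\mathcal N_k)\ge1-2^{-k}$;
\item[(iii)] $\nu\{z:\operatorname{dist}(z,\mathcal N_k+\Delta_k)\le2\rho_k\}\le2^{-k}$.
\end{enumerate}
Given the earlier choices, \eqref{f} shows that (i) holds for almost every $\alpha_k$. Inner regularity gives (ii). The set $\mathcal N_k+\Delta_k$ is then compact and $\nu$-null, so (iii) holds for small $\rho_k$. Note that $\sum_{l>k}\alpha_l\le\rho_k$ for all $k\ge0$.

For $b\in\{0,1\}^{\mathbb N}$, let $s(b)=\sum_kb_ks_k$. Say that $b'\in\{0,1\}^k$ \emph{fits} $y\in\mathbb R^d$ if $\operatorname{dist}(y-\sum_{l\le k}b'_ls_l,\mathcal N_k)\le\rho_k$. Let $y=s(b)+\xi$. The true prefix $(b_1,\ldots,b_k)$ fits $y$ whenever $\xi\in\mathcal N_k$. Any other element of $\{0,1\}^k$ can fit only if $\xi$ belongs to the set in (iii).

By the Borel--Cantelli lemma, for $\nu$-almost every $\xi$ and every $b$, the true prefix is the only fit of length $k$ for all large $k$. Reading each digit from the unique fits as $k\to\infty$ defines a Borel map $\Psi$ with
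\begin{equation}\label{g}
\Psi(s(b)+\xi)=b\quad\text{for all }b,\text{ for }\nu\text{-almost every }\xi.
\end{equation}

\emph{Step 2: the components.} Let $y\mapsto(\beta_j(y))_{j\ge0}$ be a Borel isomorphism from $\mathbb R$ onto the space of binary sequences. Define
$$m_i(y)=\sum_{j\ge0}\beta_j(y)\alpha_{jd+i}\in[0,\epsilon],\qquad Y_{ti}=m_i(Y_{t-1,i})+\xi_{ti}.$$
Then $Y_t=s(b)+\xi_t$, where $b_{jd+i}=\beta_j(Y_{t-1,i})$. By \eqref{g}, $Y_{t-1}$ is almost surely a fixed Borel function of $Y_t$.

The logistic log-density is $1$-Lipschitz, so the transition densities of $\{Y_{ti}\}$ from any two states have a ratio in $[e^{-\epsilon},e^\epsilon]$. By Doeblin's condition, this chain is uniformly ergodic. Its stationary density is a mixture of the transition densities. Hence the stationary cdf $F_i$ is an increasing bijection onto $(0,1)$, and $U_{ti}=F_i(Y_{ti})$ is a uDvine(1) with pair copula density in $[e^{-\epsilon},e^\epsilon]$. Given $U_{t-1,i}$, the variable $U_{ti}$ is a continuous increasing function of $V_{ti}$. So these series satisfy \eqref{model}, and the theorem follows.
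\end{proof}

\begin{proof}[Proof of Corollary \ref{equiv}]
By Theorem \ref{main}, (a) implies (b) and (c). Each of these implies (d), since a stationary chain with an ergodic kernel is $\beta$-mixing. If $C$ has a checksum, the equal mixture of the laws in Theorem \ref{check} gives a stationary version in which $\sum_{i\in I}z_i(U_{ti})$ is random and constant in time. If $C$ has a thin margin, the CuDvine of Theorem \ref{thin} has a stationary version by Lemma \ref{exist}, and in it $U_{0,I}$ is a function of $U_{n,I}$ for every $n$. Neither version is strongly mixing, so (d) implies (a).
\end{proof}

\section{Proofs of Propositions \ref{families} and \ref{maxlin}}
We use the following observation. Suppose that, conditionally on an event of positive probability, $V_i$ is independent of $V_{I\setminus\{i\}}$, where $i\in I$. The conditional law of $V_i$ has a density, so every thin subset of $\mathbb R^I$ has conditional probability zero, and $C_I$ is not thin. Moreover, if $\sum_{k\in I}f_k(V_k)$ is almost surely constant, then $f_i(V_i)$ is conditionally independent of itself. So it is almost surely constant on that event.

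\begin{proof}[Proof of Proposition \ref{families}]
(a) If $C\ll C'$, a thin set that carries $C'_I$ also carries $C_I$, and a checksum of $C'$ is a checksum of $C$. The independence copula is of type I by the observation.

(b) A one-dimensional margin is never thin. A thin set is Lebesgue null, and the first paragraph of the proof of Lemma \ref{order} shows that a singular bivariate copula is carried by a thin set. Given a checksum, both functions are nonconstant, and suitable level sets of $f_1$ and $-f_2$ serve as $A$ and $B$. Conversely, $1_A$ and $1_B$ form a checksum modulo $2$.

(c) An invertible correlation matrix gives a positive density. Otherwise, let $a\ne0$ be a null vector of the matrix, with support $I$. Then $\sum_{i\in I}a_iF^{-1}(V_i)=0$ almost surely, where $F$ is the univariate normal or $t$ cdf. The set defined by this equation meets each axis-parallel line of $\mathbb R^I$ at most once.

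(d) The copula has a density, so it has no thin margin. On each cube the coordinates are independent, and each interval is a side of some cube of positive mass. By the observation, the functions of a checksum are a.e.\ constant on each interval. So checksums modulo $q$ correspond to those null vectors of the matrix over $\mathbb Z_q$ for which some $f_i$ is nonconstant. The null vectors with every $f_i$ constant form a space of dimension $d-1$, which gives the rank condition.
\end{proof}

\begin{proof}[Proof of Proposition \ref{maxlin}]
Two proportional rows give $V_i=V_j$, which is a thin margin. Suppose that no two rows are proportional, and let $I$ be nonempty. Choose $k$ such that $I'=\{j\in I:a_{jk}>0\}$ is nonempty. The vectors $b_j=(a_{jl}/a_{jk})_{l\ne k}$, $j\in I'$, are distinct. Choose $i\in I'$ such that $b_i$ is minimal among them in the coordinatewise order. For each other $j\in I'$ there is then an $l$ with $b_{jl}>b_{il}$.

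Put $z_k=1$ and $z_l=1/(b_{il}+\epsilon)$ for $l\ne k$. For small $\epsilon>0$,
$$a_{ik}z_k>\max_{l\ne k}a_{il}z_l,\qquad a_{jk}z_k<\max_{l\ne k}a_{jl}z_l\quad\text{for all }j\in I\setminus\{i\}.$$
These inequalities persist on an open rectangle $B\subset(0,\infty)^m$ around $z$, and on $sB$ for every $s>0$. Conditionally on $Z\in sB$, the variable $V_i$ depends only on $Z_k$, while $V_{I\setminus\{i\}}$ depends only on the other factors. They are therefore conditionally independent, and $C_I$ is not thin.

Suppose that there is a checksum, and apply the above to the set $I$ of indices with nonconstant $f_j$. Conditionally on $Z\in sB$, the law of $V_i$ is equivalent to Lebesgue measure on an open interval, and by the observation $f_i$ is a.e.\ constant there. As $s$ varies, these intervals cover $(0,1)$. Hence $f_i$ is a.e.\ constant, which contradicts $i\in I$.
\end{proof}

\end{document}
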